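# Adversarially Robust Bandit Algorithm with Stable Pull Counts and Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm is *stable* if the number of pulls of every arm is asymptotically deterministic. Stability makes ordinary Wald confidence intervals valid on adaptively collected data. To our knowledge, it has been open whether a stable algorithm can have both logarithmic stochastic regret and adversarial robustness. We show that it can, and determine the price. For any $g_T\to\infty$, however slowly, our algorithm is stable uniformly over all loss distributions on $[0,1]^K$. For fixed $K$, its adversarial regret is $O(\sqrt{g_TT})$, and its stochastic regret has the optimal gap-variance order $O(\sum_{i\ne i^*}(\sigma_i^2/\Delta_i+1)\log T)$. No stable algorithm can dispense with the diverging factor $g_T$. The construction builds on the learning rates of Ito, Tsuchiya and Honda, which are tuned by each arm's squared prediction errors. We use them to turn the self-bounding inequality into an equation that determines the pull counts.

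## 1 Introduction

We study a player who repeatedly chooses among $K\ge2$ arms and afterwards reports confidence intervals for their mean losses. In round $t\in[T]$, the environment fixes $\ell(t)\in[0,1]^K$. The player selects $I(t)$ and sees only $\ell_{I(t)}(t)$. The regret is
$$
R_j(T)=\mathbf E\sum_{t=1}^T\big(\ell_{I(t)}(t)-\ell_j(t)\big),\qquad R(T)=\max_jR_j(T).
$$
For i.i.d. losses, let $\mu_i$, $\sigma_i^2$ and $\Delta_i=\mu_i-\min_j\mu_j$ be the mean, variance and gap of arm $i$, and let $i^*$ be an optimal arm.

Best-of-both-worlds (BOBW) algorithms have logarithmic regret on i.i.d. losses and roughly $\sqrt T$ regret on arbitrary ones. Tsallis-INF (Zimmert and Seldin, 2021) is the standard example. Ito, Tsuchiya and Honda (2022) added variance adaptivity, obtaining $O(\sum_{i\neq i^*}(\sigma_i^2/\Delta_i+1)\log T)$ and $O(\sqrt{KT\log T})$ simultaneously.

Low regret does not make the data suitable for inference, since sample means under adaptive sampling need not be asymptotically normal. A classical sufficient condition for normality is the stability condition of Lai and Wei (1982). It asks that the pull counts satisfy $N_i(T)/n_i\to1$ in probability for some deterministic $n_i$.

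UCB is stable (Khamaru and Zhang, 2024), but has linear adversarial regret. Its variance-aware version, UCB-V, can lose stability when gaps and variances vary with $T$ (Fan et al., 2024). Regularized EXP3 is stable and tolerates corruption, but its regret guarantees are polynomial in $T$ (Halder et al., 2026). No algorithm with worst-case regret $O(\sqrt T)$ is stable (Chen and Lu, 2026), which excludes Tsallis-INF. This leaves the question of whether any BOBW algorithm is stable, and at what cost in regret.

### 1.1 Contribution of This Work

We answer this question for a known horizon and a fixed number of arms.

**Theorem 1.** *Fix $K$. Let $g=g_T\ge4$ satisfy $g\to\infty$ and $g=o(T)$, and put $\Gamma=g+\log(1+T)$. The algorithm of Section 3 with $\rho=g^{-1/8}$ has the following properties.*

1. *It is stable uniformly over all distributions on $[0,1]^K$, with the counts $n_i$ given in (5). This remains true if the total corruption is at most $\sqrt g$ almost surely.*
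2. *In stochastic environments with a unique optimal arm,*
$$
R(T)=O\Big(\Gamma\sum_{i\ne i^*}\Big(\frac{\sigma_i^2+o(1)}{\Delta_i}+1\Big)\Big),
$$
*where the $o(1)$ term does not depend on the distribution.*
3. *In adversarial environments, $R(T)=O\big(\sqrt{KT(g+\log K)}+K\Gamma\big)$.*
4. *With a unique optimal arm and any corruption level $C$, we have $R(T)=O(\mathcal R+\sqrt{C\mathcal R})$, where $\mathcal R=\Gamma\sum_{i\ne i^*}1/\Delta_i$.*

For $g\le\log T$, part 2 matches, up to a constant, the best possible asymptotic bound in terms of gaps and variances (Ito et al., 2022, Section 5). Together with the lower bound in Section 5, this gives an exact characterization:

> A stable algorithm with logarithmic stochastic regret and adversarial regret $O(f(T))$ exists if and only if $f(T)/\sqrt T\to\infty$.

For sufficiency, take $g=\min\{\log T,f(T)^2/T\}$.

**Table 1.** Guarantees for fixed $K$, with $g\le\log T$.

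| Algorithm | Stable | Stochastic regret | Adversarial regret |
|---|---|---|---|
| UCB | yes | $\sum_i\Delta_i^{-1}\log T$ | linear |
| UCB-V | not uniformly | $\sum_i(\sigma_i^2/\Delta_i+1)\log T$ | linear |
| Tsallis-INF | no | $\sum_i\Delta_i^{-1}\log T$ | $\sqrt T$ |
| Ito et al. | not known | $\sum_i(\sigma_i^2/\Delta_i+1)\log T$ | $\sqrt{T\log T}$ |
| **Proposed** | **uniformly** | $\sum_i(\sigma_i^2/\Delta_i+1)\log T$ | $\sqrt{gT}$ |

Let $\hat\mu_i$ and $\hat\sigma_i^2$ be the ordinary sample mean and variance of arm $i$.

**Corollary 1.** *In the setting of Theorem 1, consider any sequence of stochastic environments with total corruption at most $c_T\le\sqrt g$ almost surely. Let $J$ be a set of arms with $\sigma_i^2n_i\to\infty$ and $c_T=o(\sigma_i\sqrt{n_i})$ for $i\in J$. Then*
$$
\Big(\sqrt{N_i(T)}\,(\hat\mu_i-\mu_i)/\hat\sigma_i\Big)_{i\in J}\ \Rightarrow\ \mathcal N(0,\mathrm{Id}).
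$$

Since $n_i\ge\Gamma$ for large $T$, Wald intervals attain their nominal coverage uniformly over all uncorrupted instances with variances bounded away from zero. No condition on the gaps is needed. Choosing $c_T^2\ll g\ll T$ extends this to any corruption $c_T=o(\sqrt T)$.

The idea we take from Ito et al. is to give arm $i$ a logarithmic barrier of weight $\beta_i\approx\sqrt{V_i/\gamma}$. Here $V_i$ is the arm's cumulative squared prediction error and $\gamma$ is a logarithmic factor. They deduce the self-bounding inequality
$$
\sum_{i\ne i^*}\Delta_i\,\mathbf EN_i\ \lesssim\ \sum_{i\ne i^*}\sqrt{\gamma\sigma_i^2\,\mathbf EN_i}+K\gamma .
$$
We arrange for this relation to hold for each arm separately, along sample paths, and with asymptotic equality. It then determines $N_i$.

### 1.2 Related Work

Pull counts of UCB have also been studied by Kalvit and Zeevi (2021) and Han, Khamaru and Zhang (2024). Chen and Lu (2026) quantify the trade-off between worst-case regret and the variability of counts, and match it up to logarithmic factors with a UCB variant. The necessity half of our characterization is theirs. We include a short proof for bounded losses.

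Several other ingredients have precedents:

- Testing for stochasticity and then switching algorithms follows Bubeck and Slivkins (2012) and Auer and Chiang (2016).
- Sampling probabilities that decay exponentially in the evidence appear in MED (Honda and Takemura, 2011).
- Confidence levels of the form $\log(T/n)$ come from MOSS (Audibert and Bubeck, 2009).
- Our potential argument is of Prod type (Cesa-Bianchi, Mansour and Stoltz, 2007). Zimmert and Marinov (2024) connect Prod with the logarithmic barrier.
- Self-bounding arguments for bandits go back to Wei and Luo (2018) and Zimmert and Seldin (2021).

## 2 Problem Setup

The player knows $T$. Let $N_i(t)$ count the pulls of arm $i$ in rounds $1,\dots,t$. Constants in $O(\cdot)$ are universal in all proofs, and $x_+=\max\{x,0\}$.

**Stochastic environment.** The vectors $\ell(t)$ are i.i.d. with law $\mathcal D$. Coordinates may be dependent, and several arms may be optimal. We write $\mu_*=\mu_{i^*}$.

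**Adversarial environment.** The vector $\ell(t)$ may depend arbitrarily on the preceding rounds.

**Stochastic environment with adversarial corruption.** An adversary sees $\ell'(t)\sim\mathcal D$ and replaces it by $\ell(t)\in[0,1]^K$ before $I(t)$ is drawn. The total corruption is $\sum_t\|\ell(t)-\ell'(t)\|_\infty$, and $C$ is its expectation. Means, variances and gaps refer to $\mathcal D$.

**Stability.** An algorithm is stable if, for every $\mathcal D$, there are deterministic $n_i=n_i(T,\mathcal D)\to\infty$ such that
$$
\Pr\Big[\max_i|N_i(T)/n_i-1|>\xi\Big]\to0\qquad\text{for all }\xi>0.
$$
It is uniformly stable if this convergence is uniform in $\mathcal D$.

We use one external regret result (Zimmert and Seldin, 2021, Theorem 1). Over any $n\le T$ rounds, Tsallis-INF has regret at most $4\sqrt{Kn}+1$. In a corrupted stochastic environment with a unique optimal arm, its regret is $O(\mathcal R_0+\sqrt{C\mathcal R_0})$, where $\mathcal R_0=\sum_{i\ne i^*}\log(eT)/\Delta_i$.

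## 3 Proposed Algorithm

The parameters are $g\ge4$ and $\rho\in(0,1]$. For $v>0$, define
$$
\gamma(v)=g+\log(1+T/v),\qquad \beta(v)=\sqrt{v/\gamma(v)},\qquad G(v)=\sqrt{v\gamma(v)},
$$
with $G(0)=0$. Thus $\Gamma=\gamma(1)$ and $G=\gamma\beta=v/\beta$.

**Statistics.** In round $t$, the algorithm forms a prediction $m(t)\in[0,1]$ and records the error $y(t)=\ell_{I(t)}(t)-m(t)$. For each arm it maintains
$$
S_i(t)=\sum_{s\le t:\,I(s)=i}y(s),\qquad V_i(t)=4\Gamma+\sum_{s\le t:\,I(s)=i}\big(y(s)^2+\rho\big),
$$
$$
Z_i(t)=S_i(t)-8G(V_i(t)),\qquad u_i(t)=Z_i(t)/\beta(V_i(t)).
$$
Arm $i$ is permanently *retired* after the first round with $Z_i(t)>0$. Let $A(t)$ be the set of arms not yet retired at the start of round $t$. The prediction $m(t)$ is the smallest sample mean among arms in $A(t)$, where an unsampled arm has sample mean $0$.

**Sampling.** A retired arm is drawn with probability
$$
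p_i(t)=\frac{1}{1+(K-1)\exp\big(u_i(t-1)_+\big)}. \tag{1}
$$
The arms in $A(t)$ share the remaining probability equally. Retired arms therefore have probability at most $1/K$, and the others at least $1/K$.

**Tests.** Define
$$
Q_j(t)=\sum_{s\le t:\ I(s)=j\in A(s)}\Big(\frac1{p_j(s)}-1\Big)y(s)+(K-1)Z_j(t)\,\mathbf 1[j\notin A(t+1)]. \tag{2}
$$
Let $\tau$ be the first round after which one of the following holds, with $\tau=T$ if there is none:

- (T1) $A(t+1)$ is empty.
- (T2) $S_i(t)>10G(V_i(t))$ for some $i$.
- (T3) $Q_j(t)<-\sum_{i\ne j}G(V_i(t))$ for some $j$.

After round $\tau$, the algorithm runs a fresh copy of Tsallis-INF.

Rule (1) comes from the logarithmic barrier. An unnormalized mirror step for $-\beta\log p$, with loss estimate $y/p$, multiplies $1/p$ by $1+y/\beta$. So $\beta\log(1/p)$ grows by $y$ minus a term of order $y^2/\beta$. With the tuning of Ito et al., these second-order terms sum to $O(G(V_i))$. We can therefore write the sampling probability directly in terms of the unweighted sums $S_i$ and $V_i$. The small floor $\rho$ makes the error of $m(t)$ negligible even for arms of zero variance.

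## 4 Analysis for the Proposed Algorithm

### 4.1 Overview of the analysis

The obstacle to stability is that a robust algorithm cannot discard an arm. Consider two arms with constant losses $1/2$ and $1$. Suppose that, with probability at least $1/2$, arm 2 is not pulled during $(t,8t]$. An adversary can give it loss $0$ on that interval and $1/2$ afterwards, causing regret at least $7t/4-t/2>t$. Adversarial regret $R$ thus forces $\Omega(\log(T/R))$ late pulls in expectation. For a BOBW algorithm these are a constant fraction of all pulls of the arm, so their fluctuations must be controlled too.

Rule (1) does this as follows. After $n$ pulls, $S_i\approx\Delta_in$ and $V_i\approx v_i(n)$, where
$$
v_i(n)=4\Gamma+(\sigma_i^2+\Delta_i^2+\rho)n. \tag{3}
$$
The count effectively stops growing when $p_i$ falls below $n/T$, that is, when $u_i\approx(\log(T/n))_+$. For $\Delta_i>0$, we therefore let $\nu_i$ be the smallest positive solution of
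$$
\Delta_i\nu=8G(v_i(\nu))+\beta(v_i(\nu))\,\big(\log(T/\nu)\big)_+ . \tag{4}
$$
A solution exists by continuity, since the right side is at least $8G(4\Gamma)$ and is sublinear in $\nu$. For $\Delta_i=0$, put $\nu_i=\infty$. Unretired arms are sampled equally often, which suggests
$$
n_i=\min\{\theta,\nu_i\},\qquad\text{where }\ \sum_i\min\{\theta,\nu_i\}=T. \tag{5}
$$

The lemmas below are proved in the appendix, as are these elementary facts:

- (P1) $G$ and $\beta$ are increasing, $G$ is concave and subadditive, and $1/(4\beta)\le G'\le1/(2\beta)$.
- (P2) For $c\ge1$, we have $G(cv)\le\sqrt c\,G(v)$, $\beta(cv)\le c\beta(v)$ and $\gamma(v)-\log c\le\gamma(cv)\le\gamma(v)$.
- (P3) $G(v)\le v$ for $v\ge\Gamma$, $\beta(v)\ge2$ for $v\ge4\Gamma$, and $\Gamma\le G(4\Gamma)\le2\Gamma$.

### 4.2 Regret before the switch

The importance weights of a retired arm are large, but its weighted errors have a deterministic lower bound.

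**Lemma 1.** *For every $j$ and $t\le\tau$,*
$$
\sum_{s\le t:\,I(s)=j}\Big(\frac1{p_j(s)}-1\Big)y(s)\ge Q_j(t)-2K .
$$

This gives a regret bound in which the comparator's own prediction errors do not appear.

**Lemma 2.** *In every environment and for every $j$,*
$$
\mathbf E\sum_{t\le\tau}\big(\ell_{I(t)}(t)-\ell_j(t)\big)\le11\sum_{i\ne j}\mathbf E\,G(V_i(\tau))+8K .
$$

### 4.3 Stability of the pull counts

**Proposition 1.** *There is a universal $c_0>0$ with the following property. Suppose that*
$$
T\ge K\Gamma,\qquad 0<\eta\le c_0\rho/K^2,\qquad \delta:=100K\eta^{-2}e^{-\eta^2g/8}<1 .
$$
*Consider any stochastic environment with total corruption at most $\eta^2g$ almost surely. With probability at least $1-\delta$, no test fires, and every arm satisfies*
$$
V_i(T)\le2v_i(N_i(T)),\qquad N_i(T)/n_i=1+O\big(K^2\eta/\sqrt\rho\big).
$$

Taking $\rho=g^{-1/8}$ and $\eta=g^{-1/4}$ gives part 1 of Theorem 1.

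Assume the hypotheses of the proposition for the rest of this subsection. Put
$$
\varepsilon=K\eta/\sqrt\rho,\qquad P_i(t)=\sum_{s\le t}p_i(s),\qquad r_i(n)=\Delta_in/G(v_i(n)).
$$
Then $\eta\le\varepsilon\le c_0$, and $\delta<1$ implies
$$
\eta\Gamma\ge1,\qquad\varepsilon g\ge1,\qquad e^{-\varepsilon g}\le\eta/(100K). \tag{6}
$$
By (P1) and (P2),
$$
\sqrt c\,r_i(n)\le r_i(cn)\le c\,r_i(n)\qquad(c\ge1). \tag{7}
$$

**Lemma 3.** *On an event $\mathcal E$ of probability at least $1-\delta$, the following hold for all $i$ and $t\le\tau$:*

- *(a) $i^*\in A(t+1)$.*
- *(b) $|N_i(t)-P_i(t)|\le\eta(P_i(t)+\Gamma)$.*
- *(c) With $n=N_i(t)$, we have $V_i(t)=(1+O(\varepsilon))v_i(n)$ and*
$$
S_i(t)/G(V_i(t))=r_i(n)+O(\varepsilon)(1+r_i(n)).
$$
- *(d) Test (T3) does not fire.*

The next lemma shows that the sampling probability drops sharply near $\nu_i$.

**Lemma 4.** *Let $\Delta_i>0$ and $L_i=(\log(T/\nu_i))_+$. Then $\nu_i\ge8\Gamma$ and $8\le r_i(\nu_i)\le9$. There is a universal $a\ge2$ such that, on $\mathcal E$ and for $t\le\tau$:*

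- *(a) If $(1+a\varepsilon)\nu_i\le N_i(t)\le2\nu_i$, then $u_i(t)\ge L_i+\varepsilon g$.*
- *(b) If $N_i(t)\le(1-a\varepsilon)\nu_i$, then $u_i(t)\le(L_i-\varepsilon g)_+$.*

**Proof of Proposition 1.** Work on $\mathcal E$, with $c_0$ sufficiently small.

*Upper bound on the counts.* Suppose $N_i$ first reaches $(1+a\varepsilon)\nu_i$ at time $t_1\le\tau$. Lemma 3(b) and $1\le\eta\Gamma\le\eta\nu_i$ give $P_i(t_1)\le(1+O(\varepsilon))\nu_i$. By Lemma 4(a) and (6), the arm is retired, and as long as $N_i(t)\le2\nu_i$,
$$
p_i(t+1)\le e^{-L_i-\varepsilon g}\le\eta\nu_i/T .
$$
Up to and including any first passage of $N_i$ above $2\nu_i$, the sum $P_i$ thus grows by at most $\eta\nu_i$. Lemma 3(b) rules out such a passage and yields
$$
N_i(t)\le(1+O(\varepsilon))\nu_i\qquad(t\le\tau). \tag{8}
$$
If $t_1$ does not exist, (8) is immediate.

*No switch.* By (7) and (8), $r_i(N_i(t))\le9+O(\varepsilon)$ for every arm. Lemma 3(c) then excludes (T2). Parts (a) and (d) exclude (T1) and (T3). Hence no test fires, and Lemma 3(c) gives the claim about $V_i(T)$.

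*Lower bound for retired arms.* Arms with $\Delta_i=0$ never retire, by Lemma 3(c). Suppose $\Delta_i>0$ and $N_i(T)\le(1-a\varepsilon)\nu_i$. If $L_i>\varepsilon g$, then Lemma 4(b) and (6) give
$$
p_i(t)\ge e^{\varepsilon g-L_i}/K\ge100\nu_i/T
$$
in every round. Thus $P_i(T)\ge100\nu_i$, contradicting Lemma 3(b). So $L_i\le\varepsilon g$, and Lemma 4(b) shows that the arm never retires. Every retired arm therefore has $N_i(T)>(1-a\varepsilon)\nu_i$.

*Identifying the counts.* Put $\hat\theta=P_{i^*}(T)\ge T/K\ge\Gamma$. We have $P_i(T)\le\hat\theta$, with equality for arms that never retire. Lemma 3(b) and the two bounds above give
$$
N_i(T)=(1+O(\varepsilon))\min\{\hat\theta,\nu_i\}\qquad\text{for all }i .
$$
Let $F(x)=\sum_i\min\{x,\nu_i\}$. Summing over arms gives $F(\hat\theta)=(1+O(\varepsilon))T$, while $F(\theta)=T$. The slope of $F$ is at least $1$ because $\nu_{i^*}=\infty$. Since $\theta\ge T/K$, we obtain $|\hat\theta-\theta|=O(\varepsilon T)=O(K\varepsilon\theta)$. ∎

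### 4.4 Stochastic setting (with adversarial corruption)

Assume that $i^*$ is unique, and write $x_i=\mathbf EN_i(\tau)$ and $X=\sum_{i\ne i^*}\Delta_ix_i$.

First suppose there is no corruption, and apply Proposition 1 with $\eta=g^{-1/4}$. On its event, $V_i(\tau)\le2v_i(N_i(\tau))$. We always have $V_i(\tau)\le4\Gamma+2N_i(\tau)$ and $G(V_i)\le\sqrt{\Gamma V_i}$. Jensen's inequality on the event and Cauchy–Schwarz on its complement give
$$
\mathbf E\,G(V_i(\tau))\le\sqrt{2\Gamma v_i(x_i)}+\sqrt{\delta\Gamma(4\Gamma+2x_i)}=O\big(\Gamma+\sqrt{\Gamma s_ix_i}\big),
$$
where $s_i=\sigma_i^2+\Delta_i^2+\rho+\delta$. The regret up to $\tau$ equals $X$, so Lemma 2 yields
$$
X=2X-X\le\sum_{i\ne i^*}\Big(O\big(\Gamma+\sqrt{\Gamma s_ix_i}\big)-\Delta_ix_i\Big)=O\Big(\Gamma\sum_{i\ne i^*}\Big(\frac{\sigma_i^2+\rho+\delta}{\Delta_i}+1\Big)\Big).
$$
Tsallis-INF is started with probability at most $\delta$, so it adds $O(\delta\mathcal R_0)$. As $\rho+\delta\to0$, part 2 follows.

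Now allow arbitrary corruption. The bound $V_i\le4\Gamma+2N_i$ and Cauchy–Schwarz give
$$
\sum_{i\ne i^*}\mathbf E\,G(V_i(\tau))=O\big(\mathcal R+\sqrt{\mathcal RX}\big). \tag{9}
$$
The regret against $i^*$ up to $\tau$ is at least $X-2C$. Lemma 2 and (9) thus imply $X=O(\mathcal R+C)$, so (9) is $O(\mathcal R+\sqrt{C\mathcal R})$. Conditioning on the history at $\tau$ and applying Jensen's inequality bounds the later regret, against any arm, by the same order. This proves part 4 for $R_{i^*}(T)$.

For $j\ne i^*$, we have $R_j(T)\le R_{i^*}(T)+2C-\Delta_jT$, which suffices if $\Delta_jT\ge2C$. Otherwise apply Lemma 2 to $j$. The only term not covered by (9) is
$$
\mathbf E\,G(V_{i^*}(\tau))\le2\Gamma+\sqrt{2\Gamma T}\le2\Gamma+2\sqrt{C\Gamma/\Delta_j},
$$
which has the required order.

### 4.5 Adversarial setting

By (P1) and (P3),
$$
\sum_iG(V_i(\tau))\le KG(4\Gamma)+KG(2T/K)\le2K\Gamma+\sqrt{2KT(g+\log K)} .
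$$
Insert this in Lemma 2 and add $4\sqrt{KT}+1$ for the rounds after $\tau$. This gives part 3 and completes the proof of Theorem 1.

## 5 Regret Lower Bound for Stable Algorithms

The following is a bounded-loss version of the impossibility result of Chen and Lu (2026).

**Proposition 2.** *Every stable algorithm satisfies $\sup_{\mathcal D}R(T)/\sqrt T\to\infty$.*

**Proof.** Under $\Pr_0$, let all arms be independent Bernoulli$(1/2)$. Let $j=j_T$ minimize $n_j$. Stability and $\sum_iN_i(T)=T$ imply $\Pr_0[N_j(T)>2T/3]\to0$.

Fix $M>0$, and obtain $\Pr_1$ by lowering the mean of arm $j$ by $M/\sqrt T$. The likelihood ratio of the full loss sequence has second moment $(1+4M^2/T)^T\le e^{4M^2}$ under $\Pr_0$. By Cauchy–Schwarz, $\Pr_1[N_j(T)>2T/3]\to0$ as well. The regret under $\Pr_1$ is therefore at least $(1-o(1))M\sqrt T/3$, and $M$ was arbitrary. ∎

## 6 Conclusion

Stability costs a BOBW algorithm at most a constant factor in asymptotic stochastic regret. In adversarial regret it costs a factor that must diverge but may do so arbitrarily slowly.

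Our algorithm needs the horizon, and its constants and finite-sample stability rates are not optimized. The expected logarithmic regret bound assumes a unique optimal arm, although stability does not. Unlike those of Ito et al., our bounds under heavy corruption and in adversarial environments do not adapt to the variance. Whether these refinements are compatible with stability remains open.

## References

- Audibert and Bubeck (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- Auer and Chiang (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT.
- Bubeck and Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. COLT.
- Cesa-Bianchi, Mansour and Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Chen and Lu (2026). Bandit allocational instability. arXiv:2602.07472.
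- Fan, Han, Lv, Xu and Zhou (2024). Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843.
- Halder, Sengupta, Chowdhury, Praharaj and Khamaru (2026). Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.
- Hall and Heyde (1980). *Martingale Limit Theory and Its Application*.
- Han, Khamaru and Zhang (2024). UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126.
- Honda and Takemura (2011). An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*.
- Ito, Tsuchiya and Honda (2022). Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT.
- Kalvit and Zeevi (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. NeurIPS.
- Khamaru and Zhang (2024). Inference with the upper confidence bound algorithm. arXiv:2408.04595.
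- Lai and Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*.
- Wei and Luo (2018). More adaptive algorithms for adversarial bandits. COLT.
- Zimmert and Marinov (2024). PRODuctive bandits: importance weighting no more. NeurIPS.
- Zimmert and Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## A Omitted Proofs

### A.1 Proof of (P1)–(P3)

The derivative of $v\gamma(v)$ is $\gamma(v)-T/(T+v)$. It is decreasing and lies in $[\gamma(v)/2,\gamma(v)]$. Together with the fact that $\gamma$ is decreasing, this gives (P1).

Property (P2) follows from the definitions and $\beta=v/G$.

For (P3), use $\gamma(v)\le\Gamma$ for $v\ge1$, and $\gamma(4\Gamma)\ge\Gamma-\log(4\Gamma)\ge\Gamma/4$, which holds since $\Gamma\ge4$. ∎

### A.2 Proof of Lemma 1

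If $j$ is not retired, the left side equals $Q_j(t)$. Otherwise define
$$
\Psi(z,b)=\int_0^ze^{s_+/b}\,ds .
$$
This function is increasing in $z$, nonincreasing in $b$, and at least $z$. We have $(z+s)_+\le z_++s$ for $s\ge0$, and the reverse inequality for $s\le0$. Hence, for every real $x$,
$$
\Psi(z+x,b)-\Psi(z,b)\le e^{z_+/b}\,b\,(e^{x/b}-1). \tag{10}
$$

Consider a pull of $j$ with error $y$ that changes $V_j$ from $V$ to $V'\le2V$. Put $b=\beta(V)\ge2$. By (P1) and (P2),
$$
G(V')-G(V)\ge\frac{y^2}{4\beta(V')}\ge\frac{y^2}{8b}.
$$
The increment of $Z_j$ is thus at most $y-y^2/b\le b\log(1+y/b)$. By (10) and $\beta(V')\ge b$, the potential $\Psi(Z_j,\beta(V_j))$ increases by at most $e^{(u_j)_+}y$, with $u_j$ evaluated before the pull.

At retirement $0<Z_j\le1$, so the potential is at most $\Psi(1,2)<2$. Summing over later pulls gives
$$
\sum e^{(u_j)_+}y\ge Z_j(t)-2 .
$$
For these pulls, $1/p_j-1=(K-1)e^{(u_j)_+}$ by (1). Adding the earlier pulls proves the lemma. ∎

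### A.3 Proof of Lemma 2

Given the past and $\ell(t)$, the variable $\mathbf 1[I(t)=j]\,y(t)/p_j(t)$ has mean $\ell_j(t)-m(t)$. The event $\{t\le\tau\}$ is determined by the past. The regret up to $\tau$ therefore equals
$$
\mathbf E\Big[\sum_{i\ne j}S_i(\tau)-\sum_{t\le\tau:\,I(t)=j}\Big(\frac1{p_j(t)}-1\Big)y(t)\Big]. \tag{11}
$$

In one round, $S_i$ increases by at most $1$. Since $G'\le1/4$ on $[4\Gamma,\infty)$, the variable $Z_j$ decreases by at most $5$, so $Q_j$ decreases by at most $5K$. No test fires at time $\tau-1$, and each $G(V_i)$ is nondecreasing in time. Thus
$$
S_i(\tau)\le10G(V_i(\tau))+1,\qquad Q_j(\tau)\ge-\sum_{i\ne j}G(V_i(\tau))-5K .
$$
Substituting these bounds and Lemma 1 into (11) finishes the proof. ∎

### A.4 Proof of Lemma 3

**Lemma 5.** *Let $d_t$ be martingale differences with $|d_t|\le1$ and conditional variance at most a predictable $w_t\ge0$. Let $M_t$ and $W_t$ be the partial sums of $d_t$ and $w_t$, and let $\eta\in(0,1]$. With probability at least $1-25\eta^{-2}e^{-\eta^2g/8}$, we have $|M_t|\le\eta G(v)$ for all $t\le T$ and all $v\in(0,T]$ with $W_t\le v$ and $\eta G(v)\le v$.*

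*Proof.* For $|\lambda|\le1$, the process $\exp(\lambda M_t-\lambda^2W_t)$ is a supermartingale. For $k\ge0$, put $h_k=2^{-k}T$ and $x_k=\eta G(h_k)/\sqrt2$.

Consider a $k$ for which some $v\in(h_{k+1},h_k]$ satisfies $\eta G(v)\le v$. Since $G(v)/v$ is decreasing, $x_k\le h_k$. By (P2), a violation at such a $v$ implies $|M_t|\ge x_k$ and $W_t\le h_k$. Ville's inequality with $\lambda=\pm x_k/(2h_k)$ bounds the probability of this by
$$
2e^{-\eta^2\gamma(h_k)/8}\le2e^{-\eta^2(g+k\log2)/8}.
$$
Summing over $k$ proves the claim. ∎

**The event $\mathcal E$.** For each arm $i$, apply Lemma 5 to the following four sequences, stopped at $\tau$. Here $\mathbf 1_i=\mathbf 1[I(t)=i]$, and the argument $t$ is suppressed.

| $d_t$ | $w_t$ |
|---|---|
| $\mathbf 1_i(\ell_i'-\mu_i)$ | $\mathbf 1_i$ |
| $\mathbf 1_i\big((\ell_i'-\mu_*)^2-\sigma_i^2-\Delta_i^2\big)$ | $\mathbf 1_i$ |
| $\mathbf 1_i-p_i$ | $p_i$ |
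| $K^{-1}\mathbf 1[i\in A]\,(p_i^{-1}-1)\big(\mathbf 1_i(\ell_i'-m)-p_i(\mu_i-m)\big)$ | $1-p_i$ |

For the first two, reveal $I(t)$ before $\ell'(t)$. This is legitimate because they are independent given the past. The bounds for the fourth use $p_i\ge1/K$ for $i\in A$. Let $\mathcal E$ be the intersection of the $4K$ resulting events, so that $\Pr[\mathcal E]\ge1-\delta$.

The third sequence with $v=\max\{P_i(t),\Gamma\}$ gives part (b), by (P3). In particular, $P_i\le2N_i+\Gamma$.

Write $n=N_i(t)$. The first two sums are at most $\eta G(n)$ in absolute value. This follows from Lemma 5 if $\eta G(n)\le n$, and is trivial otherwise. The corruption in $n$ observations is at most $\min\{\eta^2g,n\}\le\eta\sqrt{gn}\le\eta G(n)$. Summing over the pulls of $i$, we get
$$
\Big|\sum(\ell_i-\mu_i)\Big|\le2\eta G(n),\qquad\Big|\sum(\ell_i-\mu_*)^2-n(\sigma_i^2+\Delta_i^2)\Big|\le3\eta G(n). \tag{12}
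$$

**Parts (a) and (c).** We use induction, starting from $i^*\in A(1)$. Suppose $i^*\in A(t)$.

For $8K\eta\Gamma<s\le t$, part (b) and (6) show that every $i\in A(s)$ has
$$
N_i(s-1)\ge(1-\eta)(s-1)/K-\eta\Gamma\ge s/(2K).
$$
By (12) and (P2), its sample mean is within $4K\eta/\beta(s)$ of $\mu_i$. Hence, for all $s\le t$,
$$
|m(s)-\mu_*|\le\phi(s):=\mathbf 1[s\le8K\eta\Gamma]+4K\eta/\beta(s).
$$
The function $\phi$ is nonincreasing, and $1/\beta\le4G'$. For any weights $w_s\in[0,1]$ with sum $W$, it follows that
$$
\sum_{s\le t}w_s|m(s)-\mu_*|\le\int_0^W\phi(s)\,ds\le8K\eta\Gamma+16K\eta G(W). \tag{13}
$$

Take $w_s=\mathbf 1[I(s)=i]$. By (P2) and (P3), $\Gamma+G(n)\le2\rho^{-1/2}G(v_i(n))$. Also $|(\ell_i-m)^2-(\ell_i-\mu_*)^2|\le2|m-\mu_*|$. So (12) and (13) give
$$
S_i(t)=\Delta_in+O(\varepsilon)G(v_i(n)),\qquad V_i(t)=v_i(n)+O(\varepsilon)G(v_i(n)).
$$
Since $G(v_i(n))\le v_i(n)$, part (c) holds at time $t$. For $i=i^*$, it gives $S_{i^*}/G(V_{i^*})=O(\varepsilon)<8$. Hence $i^*\in A(t+1)$, which closes the induction.

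**Part (d).** Fix $j$ and put $W=\sum_{i\ne j}P_i(t)$. The first term of (2) is the sum of three quantities:

- $K$ times the fourth martingale, which is at least $-K\eta G(\max\{W,\Gamma\})$;
- the drift $\sum_{s\le t:\,j\in A(s)}(1-p_j(s))(\mu_j-m(s))$, which is controlled by (13) and $\mu_j\ge\mu_*$;
- a corruption term, which is at least $-K\eta^2g$.

Their sum is at least $-O(K\eta)(\Gamma+G(W))$. Since $P_i\le2N_i+\Gamma\le2V_i/\rho$, subadditivity and (P2) give $G(W)\le\sqrt{2/\rho}\sum_{i\ne j}G(V_i)$. The first term of (2) is therefore at least $-O(\varepsilon)\sum_{i\ne j}G(V_i)$.

If $j$ is retired, then $j\ne i^*$. Part (c) shows that $r_j(N_j)\ge8-O(\varepsilon)$ at retirement. As $r_j$ is nondecreasing, part (c) gives $Z_j\ge-O(\varepsilon)G(V_j)$ from then on. Moreover, $P_j\le P_{i^*}$ and part (b) imply $N_j\le4N_{i^*}+3\Gamma$, so $V_j\le8V_{i^*}/\rho$. Thus
$$
(K-1)Z_j\ge-O(K\varepsilon/\sqrt\rho)\,G(V_{i^*}).
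$$
Both $\varepsilon$ and $K\varepsilon/\sqrt\rho=K^2\eta/\rho$ are at most $c_0$. For small $c_0$, we conclude that $Q_j\ge-\sum_{i\ne j}G(V_i)$. ∎

### A.5 Proof of Lemma 4

Drop the index $i$, and put $\gamma_0=\gamma(v(\nu))$ and $\kappa=L/\gamma_0$. Equation (4) says that $r(\nu)=8+\kappa$. It also gives $\nu\ge8G(4\Gamma)\ge8\Gamma$. Since $\sigma^2+\Delta^2\le1$, we have $v(\nu)\le3\nu$. Hence $\gamma_0\ge L$ and $\kappa\in[0,1]$.

(a) By (7) and Lemma 3(c), for a sufficiently large universal $a$ and then sufficiently small $c_0$,
$$
S/G(V)-8\ge(8+\kappa)\sqrt{1+a\varepsilon}-8-O(\varepsilon)\ge\kappa+2a\varepsilon .
$$
Also $V\le e\,v(\nu)$, so $\gamma(V)\ge\gamma_0-1$. Using $u=\gamma(V)(S/G(V)-8)$ and (6),
$$
u\ge(\gamma_0-1)(\kappa+2a\varepsilon)\ge L-1+\tfrac32a\varepsilon g\ge L+\varepsilon g .
$$

(b) In the same way,
$$
S/G(V)-8\le(8+\kappa)\sqrt{1-a\varepsilon}-8+O(\varepsilon)\le\kappa-2a\varepsilon .
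$$
There is nothing to prove if $u\le0$. Otherwise Lemma 3(c) gives $r(N)\ge7$, and (7) with $r(\nu)\le9$ gives $N\ge\nu/2$. Then $V\ge v(\nu)/e$, so $\gamma(V)\le\gamma_0+1$. It follows that
$$
u\le(\gamma_0+1)(\kappa-2a\varepsilon)\le L+1-2a\varepsilon g\le L-\varepsilon g .
$$
This proves the lemma. ∎

### A.6 Proof of Corollary 1

Reveal $I(t)$ before $\ell'(t)$, and consider the vector martingale with coordinates
$$
\frac1{\sigma_i\sqrt{n_i}}\sum_{t\le T}\mathbf 1[I(t)=i]\,(\ell_i'(t)-\mu_i),\qquad i\in J .
$$
Its increments tend uniformly to zero. Its predictable covariance is $\operatorname{diag}(N_i(T)/n_i)$, which tends to the identity in probability by Theorem 1. Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device give a standard normal limit. Corruption changes each coordinate by at most $c_T/(\sigma_i\sqrt{n_i})=o(1)$.

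It remains to show that $\hat\sigma_i^2/\sigma_i^2\to1$ in probability. Stop the martingale
$$
\sum_t\mathbf 1[I(t)=i]\big((\ell_i'(t)-\mu_i)^2-\sigma_i^2\big)
$$
after $\lceil2n_i\rceil$ pulls. With probability tending to one, this does not alter it. The stopped martingale has second moment at most $\lceil2n_i\rceil\sigma_i^2$, so it is $o_p(\sigma_i^2n_i)$. Corruption changes the sum of squares by at most $2c_T=o(\sigma_i^2n_i)$. Finally, $(\hat\mu_i-\mu_i)^2=O_p(\sigma_i^2/n_i)$. These estimates give $\hat\sigma_i^2/\sigma_i^2\to1$, and Slutsky's lemma completes the proof. ∎
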